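# A WEAK COMPACTNESS CRITERION FOR THE EXISTENCE OF CONVERGENT METHODS FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when equilibrium problems on a closed convex subset of a Banach space admit a convergent iterative method. A method is any deterministic rule that sees, at each step, the whole function $f(u,\cdot)$ at one point $u$ of its choice. Suppose that a solution is known to lie in a given analytic set $Z$, for example a separable Borel set. If countably many weakly compact sets cover $Z$, an extragradient-type method with a monotone step size converges in norm for all pseudomonotone bifunctions satisfying convexity and norm continuity conditions. Otherwise, no method converges even weakly on all monotone Lipschitz-type problems whose unique solution lies in $Z$. In particular, a convergent method on the whole space exists if and only if the space is reflexive. On the unit ball, a convergent method with uniformly bounded numbers of $\varepsilon$-jumps exists if and only if the space is superreflexive. We also identify the infimum of the exponents in such bounds, and give applications to variational inequalities and zero-sum games.

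## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $f:X\times X\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The *equilibrium problem* asks for a point $x^*\in C$ such that

$$f(x^*,y)\ge 0\qquad\forall y\in C. \tag{EP}$$

We write $EP(f,C)$ for its solution set and use the following conditions.

**(A1)** $f$ is *pseudomonotone* on $C$: for $x,y\in C$, if $f(x,y)\ge0$ then $f(y,x)\le0$.

**(A2)** $f(x,\cdot)$ is convex and continuous on $X$ for every $x\in C$.

**(A3)** If $x_n\to x$ in norm in $C$, then $f(x_n,\cdot)\to f(x,\cdot)$ uniformly on bounded subsets of $X$.

Conditions (A2) and (A3) hold, for example, when $f(x,y)=\langle Ax,y-x\rangle$ and $A:X\to X^*$ is norm continuous. We call $f$ *monotone* if $f(x,y)+f(y,x)\le0$, and *Lipschitz-type* [16] if

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{1.1}$$

Problem (EP) includes convex minimization, variational inequalities and Nash equilibria [4]. Tran, Dung and Nguyen [25] extended the extragradient method to it. Muangchoo [17] asked for a strongly convergent version with a monotone step size that does not use $c_1,c_2$. That paper proposes such a method in Hilbert space, assuming (1.1) and weak upper semicontinuity of $f(\cdot,y)$. Strongly convergent extragradient methods are also known in reflexive Banach spaces [6, 10].

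All these results use weak compactness. Without it a solution may fail to exist, but this does not explain the restriction, since a convergence theorem can simply assume solvability. The familiar counterexamples [2, 8, 9] do not explain it either. They show that particular methods converge only weakly, in spaces where other methods converge strongly. This leads to the following question.

**Question.** On which constraint sets, and with what prior information about a solution, does any convergent method for (EP) exist?

We say that a set $Z$ has **property (W)** if countably many weakly compact sets cover it. Our results concern deterministic methods that query the sections $f(u,\cdot)$, as in Definition 2.1.

(i) If $Z\subset C$ has (W), one method converges in norm for every $f$ that satisfies (A1)–(A3) and has a solution in $Z$. Its step size is monotone, and it needs neither (1.1) nor weak continuity (Theorem 3.2).

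(ii) If $Z$ is analytic and fails (W), then every method fails to converge weakly to the solution of some monotone Lipschitz-type problem whose unique solution lies in $Z$. Moreover, the solution is not a Borel function of the data (Theorem 3.7). This is the main result. It shows that reflexivity is necessary for a convergent method on $X$ (Corollary 3.10).

(iii) On the unit ball of an infinite-dimensional space, uniform bounds on the number of $\varepsilon$-jumps are possible exactly when the space is superreflexive. The infimum of the exponents $q$ in bounds $O(\varepsilon^{-q})$ equals the infimum of the power types of equivalent uniformly convex norms (Theorem 3.12).

The algorithm in (i) combines shrinking projections [5, 23] with the cuts of Iusem and Sosa [11]. Its subproblems accumulate constraints, so we do not claim that its iterations are cheap. Compactness as prior information goes back to Tikhonov [24], and Vinokurov [27] related the regularization of ill-posed problems to the first Baire class.

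The closest results to (ii) that we know are those of Kaufman and Neumann. Kaufman [13] renormed separable nonreflexive spaces so that the norm-attaining functionals form a non-Borel set. Neumann [18] showed that finding a fixed point of a nonexpansive map of the Hilbert ball is computationally equivalent to taking one limit. Our tree construction follows the pattern of the Hurewicz-type theorems of Kechris and Saint Raymond [14, §21.F]. The additional task here is to control closed convex hulls.

Section 2 collects the tools, and Section 3 contains the algorithm and the main theorems. Section 4 treats variational inequalities and games. Section 5 works out two examples.

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $\mathbb N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$.

**Definition 2.1.** A *method* is a sequence of arbitrary maps

$$\big(f(u_0,\cdot),\dots,f(u_{n-1},\cdot)\big)\longmapsto (u_n,x_n)\in X\times X,\qquad n\ge0.$$

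The points $u_n$ are its *queries* and the points $x_n$ are its *outputs*. It *solves $f$ strongly* (*weakly*) if $x_n$ converges in norm (weakly) to a point of $EP(f,C)$.

The maps may depend on $X$, $C$ and $Z$, and need not be continuous or measurable. Thus a method may use unlimited memory and line searches, and may solve any convex program built from the sections it has seen. The algorithms of [17, 25] are of this kind.

A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Nonempty separable Borel subsets of $X$ are analytic. A norm $|\cdot|$ is *locally uniformly rotund* (LUR) if $|x_n|\to|x|$ and $|(x_n+x)/2|\to|x|$ imply $x_n\to x$.

**Lemma 2.2** ([7, 26]).

(a) *The closed convex hull of a weakly compact set is weakly compact.*

(b) *The closed linear span of countably many weakly compact sets has an equivalent LUR norm.*

(c) *If $Y$ is a separable Banach space and $\xi\in Y^{**}\setminus Y$, there is a weak\* null sequence $(\phi_n)$ in $Y^*$ with $\inf_n\xi(\phi_n)>0$.*

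For $q\ge2$, call an equivalent norm $|\cdot|$ *$q$-convex* if, for some $c>0$,

$$\Big|\frac{x+y}2\Big|^q+c\|x-y\|^q\le\frac{|x|^q+|y|^q}2\qquad\forall x,y\in X. \tag{2.1}$$

**Lemma 2.3** ([12, 19]). *A superreflexive space has a $q$-convex norm for some $q$. If $X$ is not superreflexive, then for every $n$ there are $v_1,\dots,v_n\in B_X$ and $g_1,\dots,g_n\in B_{X^*}$ with $g_j(v_i)=1/2$ for $j\le i$ and $g_j(v_i)=0$ for $j>i$.*

The *sequential fat-shattering dimension* $d_X(\delta)$ is the supremum of the integers $d$ with the following property. There are $g_\sigma\in B_{X^*}$ and $r_\sigma\in\mathbb R$, indexed by the sign sequences $\sigma$ of length less than $d$, and points $w_\tau\in B_X$, indexed by $\tau\in\{\pm1\}^d$, such that

$$\tau_{k+1}\big(g_{\tau|k}(w_\tau)-r_{\tau|k}\big)\ge\delta/2\qquad(0\le k<d). \tag{2.2}$$

Here $\tau|k$ is the initial segment of length $k$. Put

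$$R_n=\sup\ \mathbb E\Big\|\sum_{k=0}^{n-1}\tau_{k+1}\,g_{\tau|k}\Big\|,$$

where $\tau$ is uniform on $\{\pm1\}^n$ and the supremum is over all families $(g_\sigma)$ in $B_{X^*}$.

**Lemma 2.4.**

(a) ([20]) *There is an absolute constant $K$ such that, for $0<a\le1$,*

$$R_n\le K\Big(na+\sqrt n\int_a^1\sqrt{d_X(\delta)\log(2en/\delta)}\,d\delta\Big).$$

(b) ([19, 22]) *If $q\ge2$ and $R_n=O(n^{1-1/q})$, then $X$ has a $q'$-convex norm for every $q'>q$.*

Let $\mathbb S$ be the set of nonempty finite sequences in $\mathbb N$, and let $\mathcal T=2^{\mathbb S}$ be the Cantor space of its subsets. A *branch* of $T\in\mathcal T$ is a sequence $\beta\in\mathbb N^{\mathbb N}$ whose nonempty initial segments all lie in $T$. For $j=0,1$, let $\mathcal U_j$ consist of those $T$ that have exactly one branch, with first entry $j$. Put $\mathcal U=\mathcal U_0\cup\mathcal U_1$. The next fact is classical, and we include its proof.

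**Lemma 2.5.** *No Borel subset of $\mathcal T$ contains $\mathcal U_1$ and is disjoint from $\mathcal U_0$.*

*Proof.* Suppose that $B$ is such a set. Let $E_1\subset 2^{\mathbb N}$ be any Borel set and let $E_0$ be its complement. By [14, Theorem 13.7], there are closed sets $F_j\subset\mathbb N^{\mathbb N}$ and continuous bijections $\pi_j:F_j\to E_j$. The set

$$G=\{(\pi_j(b),\,j^\frown b): j\in\{0,1\},\ b\in F_j\}$$

is closed in $2^{\mathbb N}\times\mathbb N^{\mathbb N}$.

For $a\in2^{\mathbb N}$, let $T(a)$ consist of those $s\in\mathbb S$ for which there is $(a',\beta)\in G$ such that $\beta$ extends $s$ and $a'$ agrees with $a$ in the first $|s|$ places. The map $a\mapsto T(a)$ is continuous. Since $G$ is closed, $\beta$ is a branch of $T(a)$ exactly when $(a,\beta)\in G$. Hence $T(a)\in\mathcal U_j$ for $a\in E_j$.

Thus every Borel subset of $2^{\mathbb N}$ is a continuous preimage of $B$. This bounds the Borel classes of all such sets, contrary to [14, Theorem 22.4]. □

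Finally, let $\Omega$ be the set of all finite or infinite sequences in $\mathbb N$, including the empty one. Identifying a sequence with the set of its nonempty initial segments makes $\Omega$ a compact subset of $\mathcal T$. The set $\Omega_s$ of extensions of $s$ is open and closed. The sets $\Omega_{\beta|m}$ form a neighbourhood base at an infinite $\beta$. The sets $\{s\}\cup\bigcup_{k\ge m}\Omega_{s^\frown k}$ form one at a finite $s$.

## 3. Main Results

### 3.1. A strongly convergent method

Suppose that $Z\subset C$ has (W). By Lemma 2.2, there are weakly compact convex sets $W_0\subset W_1\subset\cdots\subset C$ covering $Z$, and an equivalent LUR norm $|\cdot|$ on their closed span. For a closed convex set $D$ meeting $\bigcup_kW_k$, let $m(D)$ minimize $|\cdot|$ on $D\cap W_k$, where $k$ is the least index for which this set is nonempty.

---

**Algorithm 1**

**Step 0.** Choose $\chi_0\in(0,1)$. Put $C_0=C$, $x_0=m(C_0)$ and $n=0$.

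**Step 1.** Find $y_n\in C$ with

$$f(x_n,y_n)+\tfrac12\|y_n-x_n\|^2\le\inf_{y\in C}\big\{f(x_n,y)+\tfrac12\|y-x_n\|^2\big\}+\chi_n .$$

**Step 2.** Put $z_n=(1-\chi_n)x_n+\chi_ny_n$ and $C_{n+1}=\{x\in C_n:f(z_n,x)\le0\}$.

**Step 3.** Put $x_{n+1}=m(C_{n+1})$.

**Step 4.** Put $\chi_{n+1}=\chi_n/2$ if $\|x_{n+1}-x_n\|\le\chi_n^2$, and $\chi_{n+1}=\chi_n$ otherwise. Increase $n$ by one and return to Step 1.

---

With a fixed rule for the choice in Step 1, this is a method. It queries $x_0,z_0,x_1,z_1,\dots$ and outputs the latest $x_n$.

**Lemma 3.1.** *Suppose that $f$ satisfies (A1)–(A2) and has a solution in $Z$. Then Algorithm 1 is well defined, $x_n$ converges in norm, and $\chi_n\downarrow0$.*

*Proof.* The infimum in Step 1 is finite because $f(x_n,\cdot)$ has a continuous affine minorant. By (A1), every $C_n$ contains $EP(f,C)$. Hence $m(C_n)$ is defined, and the index $k$ used in its definition is nondecreasing and bounded. It is therefore eventually constant.

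From then on, the sets $D_n=C_n\cap W_k$ are nonempty, weakly compact and decreasing. Let $\bar x$ minimize $|\cdot|$ on their intersection. The numbers $|x_n|$ increase to some $\rho\le|\bar x|$. By compactness, the sets $\{x\in D_n:|x|\le\rho\}$ have a common point, so $\rho=|\bar x|$. Since $(x_n+\bar x)/2\in D_n$,

$$|x_n|\le|(x_n+\bar x)/2|\le|\bar x| .$$

The LUR property gives $x_n\to\bar x$. In particular $\|x_{n+1}-x_n\|\to0$, so $\chi_n$ is halved infinitely often. □

**Theorem 3.2.** *Let $Z\subset C$ have (W). If $f$ satisfies (A1)–(A3) and has a solution in $Z$, then Algorithm 1 converges in norm to a point of $EP(f,C)$.*

*Proof.* Let $\bar x=\lim x_n$. We first show that $r_n=\|y_n-x_n\|$ is bounded. Step 1 gives $f(x_n,y_n)\le1-r_n^2/2$. If $r_n>1$, convexity gives

$$f\big(x_n,\,x_n+(y_n-x_n)/r_n\big)\le1-r_n/2 .$$

The second arguments here are bounded, and $f(\bar x,\cdot)$ is bounded below on bounded sets. By (A3), the left side is bounded below. Hence $(y_n)$ is bounded and $z_n\to\bar x$.

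The function $f(\bar x,\cdot)$ is bounded on some ball about $\bar x$. By (A3), the convex functions $f(z_n,\cdot)$ are uniformly bounded on that ball for large $n$. They therefore have a common Lipschitz constant $L$ on a smaller ball.

Let $n$ be a large index at which the step size is halved. Since $f(z_n,x_{n+1})\le0$, we have $f(z_n,x_n)\le L\chi_n^2$. Consequently

$$0=f(z_n,z_n)\le L\chi_n^2+\chi_nf(z_n,y_n),$$

so $f(z_n,y_n)\ge-L\chi_n$. By (A3), $f(x_n,y_n)-f(z_n,y_n)\to0$. Passing to the limit in Step 1 along these indices gives

$$f(\bar x,y)+\tfrac12\|y-\bar x\|^2\ge0\qquad\forall y\in C.$$

Replace $y$ by $\bar x+t(y-\bar x)$, use convexity, divide by $t$, and let $t\downarrow0$. This gives $f(\bar x,y)\ge0$. □

In a Hilbert space we may take $W_k=C\cap kB_X$ and the given norm. Then $x_n=P_{C_n}(0)$, and the limit is the minimum-norm solution, as in [17].

### 3.2. Necessity of property (W)

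We first turn systems of convex inequalities into equilibrium problems in which a query reveals only finitely many of the inequalities.

Let $\ell_1,\ell_2,\dots$ be 1-Lipschitz functions on $X$ with $|\ell_i(0)|\le1$. Any list of Lipschitz functions can be normalized in this way by positive factors, and we do so without further mention. Put $h_i=2^{-i}\ell_i$ and $h=(h_i)$. Then $h(x)\in\ell^1$ and $\|h(x)-h(y)\|_2\le\|x-y\|$.

For a set of indices $\alpha$, regarded as a point of a Cantor space, put

$$S_\alpha=\{x\in X:\ell_i(x)\le0\ \text{ for all } i\in\alpha\}.$$

Let $t_\alpha(x)$ be the unique root $t\ge0$ of

$$t=\sum_{i\in\alpha}(h_i(x)-t)_+ . \tag{3.1}$$

It vanishes exactly on $S_\alpha$. Let $\lambda_\alpha(x)$ have coordinates $(h_i(x)-t_\alpha(x))_+$ for $i\in\alpha$, and $0$ otherwise. Only finitely many coordinates are nonzero, and their sum is $t_\alpha(x)$. Define

$$f_\alpha(x,y)=\langle\lambda_\alpha(x),\,h(y)-h(x)\rangle_{\ell^2}. \tag{3.2}$$

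**Lemma 3.3.**

(a) *The maps $t_\alpha$ and $\lambda_\alpha$ are 1-Lipschitz.*

(b) *If $u\notin S_\alpha$, then $t_{\alpha'}(u)=t_\alpha(u)$ and $\lambda_{\alpha'}(u)=\lambda_\alpha(u)$ for all $\alpha'$ near $\alpha$. Moreover, $f_\alpha(x,y)$ is continuous in $\alpha$ for all $x,y$.*

(c) *If the $\ell_i$ are convex, then $f_\alpha$ is monotone and satisfies (A1)–(A3) and (1.1) with $c_1=c_2=1/2$. If also $S_\alpha\cap C\ne\emptyset$, then $EP(f_\alpha,C)=S_\alpha\cap C$.*

(d) *If the $\ell_i$ are affine, then $f_\alpha(x,y)=\langle A_\alpha x,y-x\rangle$, where $A_\alpha:X\to X^*$ is monotone, 1-Lipschitz and sequentially weak-to-norm continuous.*

*Proof.* (a) Write $\Delta$ for the difference between values at two points. Apply the inequality $(a-b)(a_+-b_+)\ge(a_+-b_+)^2$ to each term of (3.1) and sum. This gives

$$\langle\Delta h,\Delta\lambda_\alpha\rangle\ge\|\Delta\lambda_\alpha\|_2^2+(\Delta t_\alpha)^2 . \tag{3.3}$$

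Hence $\|\Delta\lambda_\alpha\|_2$ and $|\Delta t_\alpha|$ are at most $\|\Delta h\|_2$.

(b) Here $t=t_\alpha(u)>0$, so $I=\{i:h_i(u)>t\}$ is finite. If $\alpha'\cap I=\alpha\cap I$, the same $t$ solves (3.1) for $\alpha'$, with the same nonzero terms. This proves the first claim, and also continuity when $x\notin S_\alpha$. If $x\in S_\alpha$ and $\alpha'$ agrees with $\alpha$ up to index $N$, then $\|\lambda_{\alpha'}(x)\|_1\le\sum_{i>N}|h_i(x)|$. This tends to zero, which proves continuity in the remaining case.

(c) Condition (A2) holds because $\lambda_\alpha\ge0$. Condition (A3) follows from (a), and monotonicity follows from (3.3). Also,

$$f_\alpha(x,z)-f_\alpha(x,y)-f_\alpha(y,z)=\langle\lambda_\alpha(x)-\lambda_\alpha(y),h(z)-h(y)\rangle\le\|x-y\|\,\|y-z\| .$$

If $x\in S_\alpha$, then $f_\alpha(x,\cdot)=0$. If $x\notin S_\alpha$ and $z\in S_\alpha\cap C$, then $f_\alpha(x,z)\le-t_\alpha(x)^2<0$. This identifies the solution set.

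(d) Take $A_\alpha x=\sum_i\lambda_\alpha(x)_i\,h_i'$, where $h_i'$ is the linear part of $h_i$. Then $\|\Delta A_\alpha\|\le\|\Delta\lambda_\alpha\|_2\le\|\Delta h\|_2$. If $x_n\rightharpoonup x$, dominated convergence gives $h(x_n)\to h(x)$ in $\ell^2$. □

Although a method may be discontinuous, its run on these problems depends continuously on $\alpha$ until it queries a point of $S_\alpha$.

**Lemma 3.4.** *Fix a method and run it on $f_\alpha$. Let $O_n$ be the set of those $\alpha$ for which none of $u_0,\dots,u_{n-1}$ lies in $S_\alpha$. Then $O_n$ is open, and $(u_k,x_k)_{k\le n}$ is a locally constant function of $\alpha\in O_n$.*

*Proof.* This is clear for $n=0$. Suppose that it holds for $n$, and let $\alpha\in O_{n+1}$. Near $\alpha$, the queries $u_0,\dots,u_n$ are constant. By Lemma 3.3(b), on a smaller neighbourhood they stay outside $S_{\alpha'}$ and receive the same answers. Hence $(u_{n+1},x_{n+1})$ is constant there. □

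The next lemma is the geometric part of the proof. It places a copy of the tree of finite sequences in the bidual so that every finite sequence lies strictly on one side of the original space.

**Lemma 3.5.** *Let $Z\subset X$ be analytic and fail (W), and let $Y$ be its closed span. There are a bounded map $\zeta:\Omega\to Y^{**}$ and a weak\* null sequence $(\phi_n)$ in $Y^*$ with the following properties.*

(a) *For infinite $\beta$, we have $\zeta(\beta)\in Z$, and $\zeta$ is norm continuous at $\beta$.*

(b) *For each $n$, the function $\omega\mapsto\zeta(\omega)(\phi_n)$ is continuous on $\Omega$.*

(c) *For finite $s$, the limit $\lim_n\zeta(s)(\phi_n)$ exists and is positive.*

(d) *There are $g\in X^*$ and $\gamma\in\mathbb R$ such that, for infinite $\beta$, we have $g(\zeta(\beta))<\gamma$ when $\beta$ begins with $0$, and $g(\zeta(\beta))>\gamma$ when $\beta$ begins with $1$.*

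*Proof.* **Step 1: removing the small part.** The space $Y$ is separable. Let $\pi:\mathbb N^{\mathbb N}\to Z$ be continuous and onto. Let $O$ be the union of all open sets whose images have (W). Countably many of these sets cover $O$, so $\pi(O)$ has (W).

The complement $P$ of $O$ is therefore nonempty and closed. No nonempty relatively open subset of $P$ has an image with (W). After intersecting $P$ with a small open and closed set, we may assume that $\pi(P)$ is bounded.

Let $(V_j)$ be a countable base of nonempty open subsets of $P$. Since $\pi(V_j)$ is not relatively weakly compact, its weak\* closure contains a point $\xi_j\in Y^{**}\setminus Y$.

**Step 2: one sequence of functionals.** The weak\* null sequences in $Y^*$ form a Banach space under the supremum norm. Fix a free ultrafilter $\mathfrak u$ on $\mathbb N$. By Lemma 2.2(c), each map

$$(\phi_n)\longmapsto\lim_{\mathfrak u}\xi_j(\phi_n)$$

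is a nonzero bounded linear functional on this space. By Baire's theorem, some $(\phi_n)$ lies in none of their kernels. A diagonal argument gives a subsequence along which, for every $j$, the numbers $\xi_j(\phi_n)$ converge to their nonzero ultrafilter limit. We pass to this subsequence and call $V_j$ *positive* if the limit is positive.

If every $V_j$ contains a positive basic set, put $U_\emptyset=P$. Otherwise some $V_j$ contains none. In that case put $U_\emptyset=V_j$ and replace $(\phi_n)$ by $(-\phi_n)$. In both cases, every nonempty open subset of $U_\emptyset$ now contains a positive basic set.

**Step 3: the tree.** Suppose that a nonempty open set $U_s\subset U_\emptyset$ has been chosen. Take a positive $V_j\subset U_s$ and put $\zeta(s)=\xi_j$. This ensures (c). Choose points $a_{s,k}\in V_j$ such that

$$\lim_{k\to\infty}\phi_n(\pi(a_{s,k}))=\zeta(s)(\phi_n)\qquad\text{for every }n. \tag{3.4}$$

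Choose an open neighbourhood $U_{s^\frown k}$ of $a_{s,k}$ whose closure lies in $U_s$. Require both this neighbourhood and its image under $\pi$ to have diameter at most $1/(|s|+k+1)$, using a complete metric on $P$.

For infinite $\beta$, the sets $U_{\beta|m}$ have exactly one common point. Let $\zeta(\beta)$ be its image under $\pi$.

Whenever $\omega$ extends $s$, the point $\zeta(\omega)$ lies in the weak\* closure of $\pi(U_s)$. Taking this closure does not increase the diameter. This proves boundedness, (a), and (b) at infinite sequences. It also gives

$$\|\zeta(\omega)-\pi(a_{s,k})\|\le\frac1{k+1}\qquad(\omega\in\Omega_{s^\frown k}). \tag{3.5}$$

Together, (3.4) and (3.5) prove (b) at finite sequences.

**Step 4: separation.** The sequence $(\pi(a_{\emptyset,k}))_k$ is not Cauchy. Indeed, a limit $y\in Y$ would satisfy $\zeta(\emptyset)(\phi_n)=\phi_n(y)\to0$, contrary to (c). By (3.5), there are $k\ne k'$ for which $\zeta(\Omega_{(k)})$ and $\zeta(\Omega_{(k')})$ lie in two balls at positive distance. A functional strictly separates these balls. Relabelling finitely many first entries and extending the functional to $X$ gives (d). □

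For a finite set $F\subset\mathbb S$, define the nonempty closed convex set

$$K_F=\overline{\operatorname{conv}}\,\{\zeta(\beta):\beta\in\mathbb N^{\mathbb N}\text{ has no initial segment in }F\}.$$

**Lemma 3.6.** *If $T\in\mathcal T$ has exactly one branch $\beta$, then*

$$\bigcap_{F\cap T=\emptyset}K_F=\{\zeta(\beta)\}.$$

*Proof.* The point $\zeta(\beta)$ belongs to the intersection. Let $x$ be any point of it, and let finite sets $F_j$ increase to $\mathbb S\setminus T$. Choose finitely supported probability measures $\nu_j$, carried by infinite sequences with no initial segment in $F_j$, such that

$$\int\zeta\,d\nu_j\to x\quad\text{in norm}.$$

Since $\Omega$ is compact and metrizable, we may assume that $\nu_j$ converges weakly to a probability measure $\nu$ on $\Omega$. Lemma 3.5(b) gives

$$\phi_n(x)=\int_\Omega\zeta(\omega)(\phi_n)\,d\nu(\omega).$$

Let $n\to\infty$. The left side tends to zero, and so does the integrand at every infinite sequence. Dominated convergence yields

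$$0=\sum_{s\text{ finite}}\nu(\{s\})\,\lim_n\zeta(s)(\phi_n).$$

By Lemma 3.5(c), $\nu$ gives no mass to finite sequences.

For $s\in\mathbb S\setminus T$, the set $\Omega_s$ is open and closed, so $\nu(\Omega_s)=\lim_j\nu_j(\Omega_s)=0$. Thus $\nu$ is carried by the branches of $T$ and is the point mass at $\beta$. It follows that $\nu_j(\Omega_{\beta|m})\to1$ for every $m$. Since $\zeta$ is bounded and norm continuous at $\beta$, we conclude that $x=\zeta(\beta)$. □

**Theorem 3.7.** *Let $Z\subset C$ be analytic and fail (W). There are a functional $g\in X^*$ and bifunctions $f_T$, $T\in\mathcal T$, with $f_T(x,y)$ continuous in $T$, that have the following properties.*

(a) *Each $f_T$ is monotone and satisfies (A1)–(A3) and (1.1) with $c_1=c_2=1/2$. For $T\in\mathcal U$, the set $EP(f_T,C)$ consists of one point $x_T$, and $x_T\in Z$.*

(b) *No Borel function $b:\mathcal T\to[-\infty,\infty]$ satisfies $b(T)=g(x_T)$ for all $T\in\mathcal U$.*

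(c) *For every method there is $T\in\mathcal U$ such that its outputs on $f_T$ satisfy $g(x_n)\not\to g(x_T)$.*

*If $X$ is separable, the $f_T$ can be chosen as in Lemma 3.3(d).*

*Proof.* Take $\zeta$, $g$ and $\gamma$ from Lemma 3.5. Let $(\ell_i)$ list the functions $\operatorname{dist}(\cdot,K_F)$. If $X$ is separable, each $K_F$ is a countable intersection of closed half-spaces, and we list the corresponding affine functions instead.

Let $\alpha(T)$ consist of the indices attached to sets $F$ disjoint from $T$. The map $T\mapsto\alpha(T)$ is continuous because each $F$ is finite. Put $f_T=f_{\alpha(T)}$. Lemmas 3.3 and 3.6 give continuity in $T$ and (a), with $x_T=\zeta(\beta)$ for the branch $\beta$ of $T$.

If a function $b$ as in (b) existed, the Borel set $\{b>\gamma\}$ would contain $\mathcal U_1$ and miss $\mathcal U_0$. This contradicts Lemma 2.5.

For (c), fix a method. With $O_n$ as in Lemma 3.4, define

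$$b(T)=\begin{cases}g(u_n),&\alpha(T)\in O_n\setminus O_{n+1},\\[2pt] \limsup_n g(x_n),&\alpha(T)\in\bigcap_nO_n.\end{cases}$$

This function is Borel by Lemma 3.4. Let $T\in\mathcal U$. In the first case $u_n\in S_{\alpha(T)}=\{x_T\}$, so $b(T)=g(x_T)$. In the second case the same equality holds if $g(x_n)\to g(x_T)$. By (b), this convergence must fail for some $T\in\mathcal U$. □

**Remark 3.8.** Part (b) does not depend on how the bifunction is accessed. It rules out every procedure whose output is Borel in $T$. This includes iterated limits of Borel procedures, such as the towers studied in [3] when their basic maps are Borel.

Measurable randomization cannot guarantee success with probability above $1/2$ either. Suppose that each $g(x_n)$ is jointly measurable in $T$ and a random seed. Then

$$\{T:\ \mathbb P(\limsup_n g(x_n)>\gamma)>1/2\}$$

is Borel. By Lemma 2.5, there is $T\in\mathcal U$ for which $g(x_n)\to g(x_T)$ has probability at most $1/2$.

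We can now answer the Question.

**Theorem 3.9.** *For a nonempty analytic set $Z\subset C$, the following are equivalent.*

(i) *$Z$ has property (W).*

(ii) *Some method strongly solves every $f$ that satisfies (A1)–(A3) and has a solution in $Z$.*

(iii) *Some method weakly solves every monotone Lipschitz-type $f$ that satisfies (A2)–(A3) and whose solution set is a single point of $Z$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii). The implication (ii)⇒(iii) is immediate, and Theorem 3.7 gives (iii)⇒(i). □

When there is no prior information, no separability assumption is needed.

**Corollary 3.10.** *For $Z=C$, each of (ii) and (iii) holds if and only if every bounded subset of $C$ is relatively weakly compact. For $C=X$ or $C=B_X$, this means that $X$ is reflexive.*

*Proof.* If the condition holds, apply Theorem 3.2. Otherwise the Eberlein–Šmulian theorem gives a separable, bounded, closed and convex set $Z_0\subset C$ that is not weakly compact.

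If $Z_0$ had (W), Baire's theorem would give a weakly compact set containing a nonempty relatively open part of $Z_0$. That part contains a homothetic copy of $Z_0$, which is impossible. Hence Theorem 3.7 applies to $Z_0$. □

### 3.3. Uniform bounds

We now measure convergence by counting jumps, in the spirit of [1]. A sequence has *$k$ $\varepsilon$-jumps* if there are $n_0<\dots<n_k$ with $\|x_{n_i}-x_{n_{i-1}}\|\ge\varepsilon$ for every $i$.

Let $X$ be infinite-dimensional and let $C=B_X$. A method has the *bound* $N:(0,1]\to[0,\infty)$ if it weakly solves every solvable $f$ satisfying (A1)–(A3), and its outputs on each such $f$ have at most $N(\varepsilon)$ $\varepsilon$-jumps. The next lemma uses a resisting oracle, as in [15].

**Lemma 3.11.** *If a method has the bound $N$, then $d_X(\delta)\le N(\delta/4)$ for $0<\delta\le1$.*

*Proof.* Take a system (2.2) of depth $d$. Choose $\psi\in X^*$ that vanishes on all the $w_\tau$ and satisfies $\psi(v)=1$ for some $v\in B_X$. Let $(\ell_i)$ list the following affine functions:

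- $\pm(\psi-r)$, for rational $r$;
- $\delta/3-\kappa(g_\sigma-r_\sigma)$, for $\kappa=\pm1$ and all $\sigma$, each repeated infinitely often.

By Lemma 3.4, the set $Q=\bigcup_n\{u_n(\alpha):\alpha\in O_n\}$ is countable. Choose $\theta\in(0,\delta/12)\setminus\psi(Q)$. The points

$$w_\tau'=(1-\theta)w_\tau+\theta v$$

lie in $B_X\cap\{\psi=\theta\}$ and satisfy (2.2) with $\delta/3$ in place of $\delta/2$.

Let $\alpha_0$ select those functions of the first kind that are nonpositive on $\{\psi=\theta\}$. If $\alpha\supset\alpha_0$, then $S_\alpha\subset\{\psi=\theta\}$, so $S_\alpha$ misses $Q$. A first query in $S_\alpha$ would belong to $Q$. Hence there is no such query, and $\alpha\in\bigcap_nO_n$.

Start with $n_0=0$ and the empty sign sequence. Suppose that $\alpha_k$, $n_k$ and a sign sequence $\sigma$ of length $k<d$ have been chosen. Pick $\kappa$ with

$$\kappa\big(g_\sigma(x_{n_k})-r_\sigma\big)\le0 .$$

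Form $\alpha_{k+1}$ by adding an index of the function $\delta/3-\kappa(g_\sigma-r_\sigma)$. By Lemma 3.4, a sufficiently large such index leaves $x_0,\dots,x_{n_k}$ unchanged.

The new problem is solved by $w_\tau'$ whenever $\tau$ extends $\sigma^\frown\kappa$. Weak convergence on this problem gives $n_{k+1}>n_k$ with $\kappa(g_\sigma(x_{n_{k+1}})-r_\sigma)\ge\delta/4$. Thus $\|x_{n_{k+1}}-x_{n_k}\|\ge\delta/4$. Continuing with $\sigma^\frown\kappa$, we obtain $d$ jumps on $f_{\alpha_d}$. □

**Theorem 3.12.** *Let $X$ be infinite-dimensional and let $C=B_X$.*

(a) *A method with a bound exists if and only if $X$ is superreflexive.*

(b) *If $X$ has a $q$-convex norm, then Algorithm 1, with this norm and $W_k=B_X$, has a bound $O(\varepsilon^{-q})$.*

(c) *If some method has a bound $O(\varepsilon^{-q})$, then $q\ge2$ and $X$ has a $q'$-convex norm for every $q'>q$.*

*Proof.* (b) A $q$-convex norm is LUR and makes $X$ reflexive, so Theorem 3.2 applies. For $m>n$, the midpoint of $x_n$ and $x_m$ lies in $C_n$. By (2.1),

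$$2c\|x_m-x_n\|^q\le|x_m|^q-|x_n|^q .$$

Summing over the jumps proves (b).

(a) Sufficiency follows from (b) and Lemma 2.3. If $X$ is not superreflexive, take the vectors of Lemma 2.3 with $n=2^d$. Bisect the index interval repeatedly. At each split use the threshold $1/4$ and the functional $g_j$, where $j$ is the first index of the upper half. This gives $d_X(1/2)\ge d$ for every $d$, so Lemma 3.11 excludes a bound.

(c) By Dvoretzky's theorem [7], for every $d$ there are vectors $e_1,\dots,e_d$ with

$$\tfrac12\|a\|_2\le\Big\|\sum_i a_ie_i\Big\|\le\|a\|_2\qquad(a\in\mathbb R^d).$$

The points $d^{-1/2}\sum_i\tau_ie_i$, together with norm-preserving extensions of the functionals $a_i/2$, show that $d_X(d^{-1/2})\ge d$. Lemma 3.11 gives $d_X(\delta)=O(\delta^{-q})$, so $q\ge2$.

Taking $a=n^{-1/q}$ in Lemma 2.4(a) gives $R_n=O(n^{1-1/q}\log^{3/2}(n+1))$. Hence $R_n=O(n^{1-1/q_1})$ for every $q_1>q$. Lemma 2.4(b) completes the proof. □

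## 4. Applications

The *variational inequality* for $A:X\to X^*$ is (EP) with $f(x,y)=\langle Ax,y-x\rangle$. A query at $u$ is then an evaluation of $Au$.

**Corollary 4.1.** *For a separable Banach space $X$ and $C=X$, the following are equivalent.*

(i) *$X$ is reflexive.*

(ii) *Some method strongly solves every solvable variational inequality with a norm continuous pseudomonotone operator.*

(iii) *Some method weakly solves every uniquely solvable variational inequality with a monotone, 1-Lipschitz, sequentially weak-to-norm continuous operator.*

*Proof.* Repeat the proof of Corollary 3.10, using the last assertion of Theorem 3.7. □

In particular, the Banach space versions of conditions (C1)–(C4) of [17], even with uniqueness of the solution, do not permit a convergent method on any separable nonreflexive space.

The same technique gives a limitation within Hilbert space. Recall that $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

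**Corollary 4.2.** *For $C=X=\ell^2$, no method weakly solves every uniquely solvable variational inequality with a 1-Lipschitz quasimonotone operator. Thus (A1) cannot be weakened to quasimonotonicity in Theorem 3.2.*

*Proof.* Index an orthonormal basis by $\mathbb S$, and put $z_\beta=\sum_{n\ge1}2^{-n}e_{\beta|n}$. If $\beta$ and $\beta'$ first differ in their $n$th entries, then $\|z_\beta-z_{\beta'}\|=\sqrt{8/3}\;2^{-n}$. Hence the sets

$$Z_F=\{z_\beta:\beta\text{ has no initial segment in }F\}$$

are closed.

Let $(\ell_i)$ list the functions $\operatorname{dist}(\cdot,Z_F)$, and define $\alpha(T)$ as in Theorem 3.7. Fix a unit vector $v$ and put $A_Tx=t_{\alpha(T)}(x)\,v$. This operator is quasimonotone because $t_{\alpha(T)}\ge0$, and it is 1-Lipschitz by Lemma 3.3(a). Its zeros are exactly the points $z_\beta$ for which $\beta$ is a branch of $T$.

Lemma 3.3(b) does not use convexity, so Lemma 3.4 holds for these problems. The proof of Theorem 3.7(b) and (c) now applies with $g=\langle\cdot,e_{(1)}\rangle$ and $\gamma=1/4$. □

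Finally, consider zero-sum games with countably many pure strategies and payoffs in $[-2,2]$. Mixed strategies are probability vectors. Give the set of payoff matrices the product topology.

**Corollary 4.3.** *No Borel map from payoff matrices to $\mathbb R^{\mathbb N}$ returns the row player's optimal strategy in every game that has a saddle point and in which this strategy is unique. Consequently, no sequence of Borel maps converges coordinatewise to that strategy in all such games.*

*Proof.* Apply Theorem 3.7, with affine $\ell_i$, to the probability simplex $Z=C$ of $\ell^1$. This set fails (W) by the argument of Corollary 3.10.

In row $j$ and column $i\ge1$, let the row player pay $\ell_i(e_j)$ if $i\in\alpha(T)$, and $0$ otherwise. Add a column of zeros. This matrix depends continuously on $T$. For $T\in\mathcal U$, the game has value $0$, the zero column is optimal, and $x_T$ is the only optimal row strategy.

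If a Borel map returned the vector $p(T)$, then $b(T)=\limsup_m\sum_{j\le m}g(e_j)p_j(T)$ would contradict Theorem 3.7(b). A sequence of Borel maps reduces to this case by taking coordinatewise limits where they exist, and zero elsewhere. □

This contrasts with finite games, where even fictitious play converges to the optimal strategy when it is unique [21].

## 5. Illustrations

The following examples are worked out exactly. No numerical experiments are reported.

**Example 5.1.** Let $X=L^1(0,1)$. A set $Z$ has (W) if and only if there is one convex function $\Phi:[0,\infty)\to[0,\infty)$ such that

$$\frac{\Phi(t)}t\to\infty\quad(t\to\infty),\qquad \int_0^1\Phi(|z|)<\infty\quad\text{for all }z\in Z. \tag{5.1}$$

Indeed, the sublevel sets of this integral are relatively weakly compact by the Dunford–Pettis theorem. Conversely, let increasing weakly compact sets $W_j$ cover $Z$. By uniform integrability, choose positive $t_j\uparrow\infty$ with $\int(|z|-t_j)_+\le2^{-j}$ on $W_j$. Then $\Phi(t)=\sum_j(t-t_j)_+$ satisfies (5.1).

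Thus (5.1) describes exactly which analytic prior information permits a convergent method. On the set of probability densities, the existence of a solution of finite entropy is enough, with no bound on that entropy. The existence of a unique solution is not enough.

**Example 5.2.** Let $C$ be the unit ball of $L^p(0,1)$, where $1<p<\infty$. The usual norm is $q$-convex with $q=\max\{2,p\}$. Take $d$ normalized functions with disjoint supports. Their signed sums, multiplied by $d^{-1/p}$, show that $d_X(2d^{-1/p})\ge d$. We also have $d_X(d^{-1/2})\ge d$ from the proof of Theorem 3.12. By Lemma 3.11 and Theorem 3.12(b), the best possible bound on the number of $\varepsilon$-jumps has order $\varepsilon^{-\max\{2,p\}}$ as $\varepsilon\to0$. Algorithm 1 attains it.
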